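# Frequent Item Mining When the Items Change: Nearly Tight Probe Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user's favorite items can be learned only through a costly probe, and the items keep changing. How many probes does it take to keep reporting the items favored by a fraction $p$ of $n$ users, with tolerance $\varepsilon$? The sampling algorithm of Lin and Wong pays about $p/\varepsilon^2$ probes for every change of an item. We show that for linear scores in $d$ dimensions, with one item changed per round and the changes fixed in advance, $T$ rounds cost

$$\tilde\Theta\Big(\min\Big\{\frac{Tp}{\varepsilon^2},\ \frac{d}{\varepsilon^2}+\frac{T\sqrt d}{\varepsilon}\Big\}\Big)$$

probes, provided $d\ge5$, $8\varepsilon\le p\le1/2$ and $n\ge2/\varepsilon^2$. Thus the amortized cost grows nearly linearly in $1/\varepsilon$, although no user or item vector is ever revealed. The upper bound extends to polynomial scores. It counts probes only; we obtain polynomial running time for linear scores with public item vectors of bounded precision. We also treat every preference model that is closed under copying, deleting and reordering users. For the task of estimating supports within announced sets of users, we show that our method with optimal predictors is within a factor $O(\log^3(1/\varepsilon))$ of the best algorithm.

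**Keywords:** frequent item mining, random sampling, online prediction, query complexity

## 1 Introduction

We study HIDDEN FREQUENT ITEM MINING, introduced by Lin and Wong [14], when the items change over time. A probe reveals which items one user currently scores highest. The task is to report, after every change, the items favored by many users.

**Connections with Existing Problems.** Lin and Wong solve the static problem with $O(p\varepsilon^{-2}\log(m/\delta))$ probes, where $m$ is the number of items and $\delta$ is the failure probability. They handle an update by probing again each sampled user whose scores have changed. However, the update that motivates them is a new bid for an ad, and it changes a score of every user. The whole sample is then probed again. Estimating differences between rounds does not help in general, since one change can move a constant fraction of the users.

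**Proposed Problem.** There are $T$ rounds. Each user and each item has a hidden vector, and a score is a known function of the two vectors. Between rounds, one item vector may be replaced by an arbitrary new one. We also consider general preference models, which need not come from scores.

**Problem Aim.** In each round we must return all items with support at least $pn$ and none with support below $(p-\varepsilon)n$. We minimize the total number of probes.

**Worst-Case Lower Bound & Remedy.** If preferences are arbitrary, every round is a new problem and earlier answers are useless. If they come from scores with few parameters, earlier answers help to predict later ones, and only the prediction errors have to be sampled. The difficulty is that accurate predictions for a large sample are themselves costly. We therefore keep nested samples, with rough predictions for the large ones and accurate predictions for the small ones.

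| Scores | Probes over $T$ rounds | Source |
|---|---|---|
| Arbitrary | $\tilde O(Tp/\varepsilon^2)$ | [14] |
| Polynomial, $a$ parameters per user, $b$ per item | $\tilde O(a/\varepsilon^2+T\sqrt b/\varepsilon)$ | Theorem 1 |
| Linear, dimension $d$ | $\Omega(\min\{Tp/\varepsilon^2,\ d/\varepsilon^2+T\sqrt d/\varepsilon\})$ | Theorem 2 |

**Table 1.** Probe bounds. The lower bound assumes $d\ge5$, $8\varepsilon\le p\le1/2$ and $n\ge2/\varepsilon^2$.

**Contributions.** All results concern inputs that are fixed in advance.

1. We determine the probe complexity for linear scores up to logarithmic factors (Table 1). As far as we know, no earlier bound for this problem was subquadratic in $1/\varepsilon$ per change.
2. For every preference model (Definition 1), we prove that estimating supports is equivalent to predicting individual users, up to powers of $\log(1/\varepsilon)$ (Theorem 3). Here supports are counted within a set of users announced in each round, and $n\ge2/\varepsilon^2$.
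3. For models in which the rounds can be chosen independently, the long-run cost per round of estimating supports is either $\tilde O(1/\varepsilon)$ or $\Theta(1/\varepsilon^2)$ (Theorem 4).

The gains are asymptotic. We have not optimized constants and report no experiments.

## 2 Applications

Both applications come from [14].

**Application 1 (Marketing Survey).** A company repeatedly revises its products and wants to know which are popular. In the synthetic experiments of [14], each customer scores a product by a linear or a diagonal quadratic function of $d$ attributes. This is a polynomial score with $a=2d$ and $b=d$. Hence $T$ surveys cost $\tilde O(d/\varepsilon^2+T\sqrt d/\varepsilon)$ probes, even if the attributes cannot be observed.

**Application 2 (Sponsored Search).** Let the score of an ad for a search term be its bid times a quality factor. The quality factors may be arbitrary, so $a=m$ and $b=1$. Then $T$ bid changes cost $\tilde O(m/\varepsilon^2+T/\varepsilon)$ probes. The count may also be restricted to the search terms that were typed on a given day.

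## 3 Related Work

### 3.1 Frequent Item Mining

Sample sizes for a fixed dataset have been bounded by union bounds [14] and by the VC dimension [18]. Such bounds say how many users to sample. We ask how rarely those users must be probed again.

### 3.2 Heavy Hitter Finding

Dynamic heavy hitter algorithms [7] see every change in the counts and try to save memory. Difference estimators [23] exploit the fact that nearby states are similar. In our problem the changes in the counts are unseen and may be large.

### 3.3 Survey Sampling

Reusing respondents is an old idea [17]. So is correcting a prediction by a sample, which underlies the difference estimator [6] and prediction-powered inference [2]. Our telescoping estimator is an instance of multilevel Monte Carlo [10, 13].

The closest setting is that of Wu, Nair and Candès [24]. They use a factor model fitted to earlier evaluations to estimate the accuracy of a new language model. They prove asymptotic coverage and measure the savings empirically. Optimality of such corrections is known for particular families, including Sobolev classes [4] and distributions with a given covariance [8]. Theorem 3 covers arbitrary models, many rounds and adaptive probes.

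### 3.4 Learning and Reconstruction

Our predictors combine Weighted Majority [15], Angluin's testing of hypotheses by sampling [3], and Warren's bound [22]. Srebro, Alon and Jaakkola [21] applied the last of these to collaborative prediction.

Our converse is inspired by Dinur and Nissim [9], who reconstruct a database from many noisy subset sums, and by the spectral analysis of the gap Hamming problem [20]. We have only one subset sum per item and round, so we reconstruct from the probes that produced it.

## 4 Problem Definition

The users are $[n]=\{1,\dots,n\}$ and the items are $[m]$. In round $t\in[T]$, user $u$ has a set $q_t(u)\subseteq[m]$ of favorites. Probing $u$ during round $t$ returns $q_t(u)$. A round may begin with a public *note*, taken from a finite set, such as the name of the changed item. The notes and the sets $q_t(u)$ form a *history*.

Each round also begins with an announced *segment* $S_t\subseteq[n]$, and

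$$\text{support}_t(i)=|\{u\in S_t: i\in q_t(u)\}|.$$

The setting of [14] is $S_t=[n]$. The history and the segments do not depend on the algorithm's random choices. Probes may be chosen adaptively, and by convention at least one is made per round. The *cost* of an algorithm is its expected total number of probes on the worst input.

**Definition 1 (Preference model).** *A preference model specifies, for each $N$, a set of histories on $N$ users. Copying, deleting or reordering users, with the notes unchanged, must turn a history of the model into another.*

**Example 1 (Polynomial scores).** Let $a,b,D\ge1$. User $u$ has a fixed hidden vector $w_u\in\mathbb R^a$, and item $i$ has a hidden vector $x_i\in\mathbb R^b$. The score is $\psi_i(w_u,x_i)$, where $\psi_i$ is a known polynomial of degree at most $D$. A user favors all items of highest score. Between rounds, at most one $x_i$ is replaced. *Linear scores* are the case $a=b=d$ and $\psi_i(w,x)=\langle w,x\rangle$.

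### 4.1 ε-approximation

Throughout, $0<\varepsilon\le1/2$. The notation $\tilde O$ hides powers of $\log(DmT/(\varepsilon\delta))$.

**Definition 2 (ε-approximation guarantee, after [14]).** *For each round $t$, with probability at least $1-\delta$, the output contains every item with $\text{support}_t(i)\ge pn$ and no item with $\text{support}_t(i)<(p-\varepsilon)n$.*

Replacing $\delta$ by $\delta/T$ makes all rounds correct simultaneously.

### 4.2 Tracking and prediction

**Definition 3.** *Fix a preference model. The following requirements apply to every history of the model, every round $t$ and every item $i$.*

- *An **$\varepsilon$-tracker** outputs in round $t$ numbers $Z_t(i)$ with $\mathbf E[(Z_t(i)-\text{support}_t(i)/n)^2]\le\varepsilon^2$, for any segments.*
- *An **$(N,r)$-predictor** runs on $N$ users and outputs in round $t$ a guess of every $q_t(u)$. The expected number of users whose guess is wrong about item $i$ must be at most $r$.*

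*Their optimal costs are $\mathrm{Track}(\varepsilon)$ and $\mathrm{Pred}(N,r)$.*

Let $J=\lceil\log_2\varepsilon^{-2}\rceil$, so that $2^J\le2/\varepsilon^2$. The central quantity is

$$\Lambda(\varepsilon)=\max_{N\in\{2,4,\dots,2^J\}}\mathrm{Pred}\big(N,(24\varepsilon N)^2\big).$$

## 5 Algorithm

**Notation.** For a list $P$ of users and a function $f$ on its entries, $f(P)$ is the average of $f$ over $P$. Repeated entries are treated as separate users.

### 5.1 Nested-Sampling

NESTED-SAMPLING draws about $1/\varepsilon^2$ users and halves the sample repeatedly. It runs a separate predictor on each sample. The bias of each predictor is corrected on the next smaller sample, where a smaller fraction of errors is allowed.

**Algorithm 1** NESTED-SAMPLING (one copy)

1. Let $P_J$ be a list of $2^J$ independent uniform users.
2. For $j=J,\dots,1$, let $P_{j-1}$ be a uniformly random half of the entries of $P_j$.
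3. For $j=1,\dots,J$, start a $(2^j,(24\varepsilon2^j)^2)$-predictor on $P_j$, with its own random bits.
4. In each round $t$, advance all predictors and probe the single user in $P_0$. Then, for each item $i$:
   - let $y(u)=1$ if $u\in S_t$ and $i\in q_t(u)$, and $y(u)=0$ otherwise;
   - define $f_j$ on $P_j$ in the same way from the guesses of predictor $j$;
   - output $Z_t(i)=y(P_0)+\sum_{j=1}^J\big(f_j(P_j)-f_j(P_{j-1})\big)$.

**Comparison with survey sampling.** The classical difference estimator would use one $(N,r)$-predictor with $N\approx1/\varepsilon^2$. Its variance bound then calls for a correction sample of order $r$ in every round. The predictor is subject to the following bound.

**Proposition 1.** *Consider linear scores with $d\ge3$ and $m\ge2$. If $N$ is a power of two and $r$ is an integer with $1\le r\le N/32$, then $\mathrm{Pred}(N,r)\ge\frac N{16}\min\{T,\lfloor N/(8r)\rfloor\}$.*

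Hence $\mathrm{Pred}(N,r)+Tr=\Omega(\sqrt T/\varepsilon^2)$ for every $r$. For constant $d$ and $T=1/\varepsilon$ this is $\Omega(\varepsilon^{-5/2})$, whereas nested samples need $\tilde O(\varepsilon^{-2})$ probes.

### 5.2 Analysis of Nested-Sampling

**Proof strategy.** Lemmas 1 and 2 reduce mining to prediction in any model. Lemmas 3 and 4 supply predictors for polynomial scores. Appendix B contains all proofs.

**Lemma 1.** *The estimate of Algorithm 1 is unbiased and has variance at most $1153J\varepsilon^2$. Consequently, $\mathrm{Track}(\varepsilon)=O(\Lambda(\varepsilon)\log^2(1/\varepsilon))$.*

**Lemma 2.** *The $\varepsilon$-approximation guarantee can be achieved with $O(\log(2m/\delta))$ independent $(\varepsilon/4)$-trackers.*

A *learner* is a deterministic procedure that sees the notes and always holds a guess of $q_t$. A *correction* gives it a pair $(u,q_t(u))$ on which its current guess is wrong. Its *mistake bound* is the largest total number of corrections it can receive on a history of the model.

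**Lemma 3.** *If a learner on $N$ users has mistake bound $M$, then for every $r\ge1$,*

$$\mathrm{Pred}(N,r)\le(M+T)\Big\lceil\frac{2N}r\ln(4N^2)\Big\rceil.$$

**Lemma 4.** *For polynomial scores and $N\ge2$, there is a learner with mistake bound $O((aN+bT)\log(DmNT))$.*

**Theorem 1.** *For polynomial scores, any $n$ and any segments, the $\varepsilon$-approximation guarantee can be achieved at cost*

$$O\Big(\Big(\frac a{\varepsilon^2}+\frac{T\sqrt b}{\varepsilon}\Big)\log^3\frac1\varepsilon\,\log\frac{DmT}{\varepsilon}\,\log\frac{2m}\delta\Big).$$

*Remark 1.* These predictors test their guesses by probing. The guarantee therefore holds even when the scores are not of the assumed form. Only the cost bound uses the model.

### 5.3 Running time

The learner of Lemma 4 keeps exponentially many candidates. This can be avoided when the items are visible.

**Proposition 2.** *Suppose scores are linear and the item vectors are public, with integer coordinates in $[-2^B,2^B]$. User vectors may be arbitrary, and all items may change in every round. The guarantee can then be achieved in time polynomial in $d,B,m,T,1/\varepsilon$ and $\log(n/\delta)$, given membership access to the segments. The cost is*

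$$O\Big(\Big(\frac{\mathrm{poly}(d,B)}{\varepsilon^2}+\frac T\varepsilon\Big)\log^3\frac1\varepsilon\,\log\frac{2m}\delta\Big).$$

## 6 Lower Bounds

### 6.1 Linear scores

We use a finite-population form of the standard sampling bound (compare [5]).

**Lemma 5.** *Let $g\ge1$ and $K\ge2g^2$ be integers. Choose a size from $\{g^2-g,\ g^2\}$ uniformly, and then a uniform subset $A\subseteq[K]$ of that size. Finding $|A|$ with probability at least $2/3$ takes at least $K/10^4$ membership queries in expectation.*

**Theorem 2.** *Consider linear scores with $d\ge5$, $m\ge2$, $8\varepsilon\le p\le1/2$, $n\ge2/\varepsilon^2$ and $\delta\le1/3$. Every algorithm with the $\varepsilon$-approximation guarantee has cost*

$$\Omega\Big(\min\Big\{\frac{Tp}{\varepsilon^2},\ \frac d{\varepsilon^2}+\frac{T\sqrt d}{\varepsilon}\Big\}\Big).$$

*This holds even if $S_t=[n]$ in every round and the current item vectors are public.*

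Running the cheaper of [14] and Theorem 1 matches this bound up to logarithmic factors. The hard instances use vectors of very high precision, so there is no conflict with Proposition 2.

### 6.2 Arbitrary preference models

One might hope to estimate supports cheaply while learning little about individuals. We show that a tracker cannot do so.

**Proof strategy.** We run the tracker on random segments. It can be accurate only if the posterior covariance of the preferences is small in the direction of the segment. A tracker that makes few probes can reach only a few posteriors in a round. By a union bound, the covariance it reaches must be small outside a subspace of low dimension. A few more probes then remove the uncertainty in that subspace.

For a positive semidefinite $N\times N$ matrix $\Sigma$, let $\tau_k(\Sigma)$ be the sum of all its eigenvalues except the $k$ largest.

**Lemma 6.** *There is an absolute constant $\gamma>0$ such that, for $k\ge1$ and $s$ uniform in $\{0,1\}^N$,*

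$$\mathbf{Pr}[s^\top\Sigma s<\tau_k(\Sigma)/16]\le2e^{-\gamma k}.$$

**Lemma 7.** *If $N\le2/\varepsilon^2\le n$, then $\mathrm{Pred}(N,(24\varepsilon N)^2)=O(\mathrm{Track}(\varepsilon)\log(1/\varepsilon))$.*

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for every preference model, all $m$ and $T$, and every $n\ge2/\varepsilon^2$,*

$$\frac{c_1\,\Lambda(\varepsilon)}{\log(1/\varepsilon)}\le\mathrm{Track}(\varepsilon)\le c_2\,\Lambda(\varepsilon)\log^2\frac1\varepsilon.$$

*Remark 2.* The lower bound concerns trackers, which estimate supports for arbitrary segments. For general models we do not claim it for algorithms that serve only $S_t=[n]$ or only one threshold.

### 6.3 A gap between two rates

Call a model *memoryless* if it has no notes and its histories are exactly those of the form $q_t(u)=q(w_u,x_t)$. Here $q$ is a fixed map, the user types $w_u$ are arbitrary elements of a set $\mathcal W$, and the situations $x_t$ are arbitrary elements of a set $\mathcal X$. Consider the family of sets $\{w:i\in q(w,x)\}$, over all $i\in[m]$ and $x\in\mathcal X$.

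**Theorem 4.** *Take a memoryless model, $\varepsilon\le1/64$ and $n\ge2/\varepsilon^2$. If this family has VC dimension at most $v$, where $1\le v<\infty$, then*

$$\limsup_{T\to\infty}\frac{\mathrm{Track}(\varepsilon)}T=O\Big(\frac{\sqrt v}\varepsilon\log^3\frac1\varepsilon\Big).$$

*If its VC dimension is infinite, then $\mathrm{Track}(\varepsilon)=\Theta(T/\varepsilon^2)$.*

## 7 Conclusion

For scores with few parameters, the amortized cost of a changed item is nearly linear in $1/\varepsilon$, and for linear scores our bounds nearly match. More generally, tracking supports over segments costs about as much as predicting users at the hardest sample size. We have not obtained an efficient version of Theorem 1 for hidden item vectors, and we have not treated changes that react to the output.

## A Appendix: Known Results

We use the inequalities of Chebyshev, Hoeffding and Pinsker, Sauer's lemma, the minimax theorem, and the following four results.

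**Proposition 3 (Sign patterns [22, 11]).** *Any $P\ge1$ real polynomials of degree at most $D$ in $V$ variables take at most $(22DP)^V$ sign vectors in $\{-,0,+\}^P$.*

For $P\ge V$ the cited bound is $(8eDP/V)^V$. Otherwise the trivial bound $3^P$ suffices.

**Proposition 4 (Hanson–Wright [19]).** *There is an absolute constant $c_0>0$ with the following property. If $\xi$ has independent mean-zero coordinates in $[-1,1]$, then for every matrix $\Sigma$ and every $x>0$,*

$$\mathbf{Pr}\big[|\xi^\top\Sigma\xi-\mathbf E\,\xi^\top\Sigma\xi|>x\big]\le2\exp\Big(-c_0\min\Big\{\frac{x^2}{\|\Sigma\|_F^2},\frac x{\|\Sigma\|}\Big\}\Big).$$

**Proposition 5 (Column selection [12]).** *For every positive semidefinite $\Sigma$ and $k\ge1$, there are a set $A'$ of at most $2k$ coordinates and a matrix $W$ such that $\mathbf E\|Y-WY_{A'}\|^2\le2\tau_k(\Sigma)$ whenever $\mathbf E[YY^\top]=\Sigma$.*

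This is Theorem 1.1 of [12] applied with $2k$ columns of $\Sigma^{1/2}$, whose columns have the same inner products as the coordinates of $Y$. If there are fewer than $2k$ coordinates, take them all.

**Proposition 6 (Learning halfspaces [16]).** *Halfspaces over $\{0,\dots,K\}^d$ can be learned deterministically from counterexamples to proposed halfspaces. The number of counterexamples and the running time are polynomial in $d$ and $\log K$.*

## B Appendix: Proofs

*Proof (Lemma 1).* Fix $t$ and $i$, and let $\bar y=\text{support}_t(i)/n$. By telescoping,

$$Z_t(i)-\bar y=\big(y(P_J)-\bar y\big)+\sum_{j=1}^J\Delta_j,\qquad \Delta_j=(f_j-y)(P_j)-(f_j-y)(P_{j-1}).$$

The first term has mean zero and variance at most $\varepsilon^2/4$.

Fix $j$ and put $N=2^j$. Condition on $P_J,\dots,P_j$ and on the random bits of all predictors. This determines the first term, $\Delta_{j+1},\dots,\Delta_J$, and the function $\rho=f_j-y$ on $P_j$. Now $\Delta_j=\frac1N\sum_u\xi_u\rho(u)$, where $\xi_u=-1$ on $P_{j-1}$ and $\xi_u=1$ on the other half. We have $\mathbf E\xi_u=0$, and $\mathbf E\xi_u\xi_{u'}=-1/(N-1)$ for $u\ne u'$. So $\Delta_j$ has conditional mean zero and conditional second moment at most $2\sum_u\rho(u)^2/N^2$. In particular, the terms of the decomposition are uncorrelated.

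By Definition 1, the history on $P_j$ belongs to the model. Hence $\mathbf E\sum_u\rho(u)^2\le(24\varepsilon N)^2$ and $\mathbf E\Delta_j^2\le1152\varepsilon^2$. This proves the variance bound.

The average of $1153J$ independent copies is an $\varepsilon$-tracker. With optimal predictors, each copy costs at most $T+J\Lambda(\varepsilon)\le(J+1)\Lambda(\varepsilon)$. □

*Proof (Lemma 2).* Each tracker errs by at least $\varepsilon/2$ on a given item with probability at most $1/4$. By Hoeffding's inequality, the median of $k$ trackers does so with probability at most $e^{-k/8}$. Take an odd $k\ge8\ln(m/\delta)$ and return the items whose median is at least $p-\varepsilon/2$. A union bound over the items gives the guarantee. □

*Proof (Lemma 3).* Let $\ell=\lceil(2N/r)\ln(4N^2)\rceil$. The current guess is the learner's guess, except that users already corrected in this round are given their true sets. A *test* probes $\ell$ fresh independent uniform users. If all of them agree with the guess, we output it and end the round. Otherwise we pass one correction to the learner and test again. There are at most $M+T$ tests in total.

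Each correction in a round concerns a new user, so a round has at most $N+1\le2N$ tests. A guess that is wrong on more than $r/2$ users passes with probability at most $e^{-\ell r/(2N)}\le1/(4N^2)$. Thus such a guess is output with probability at most $1/(2N)$. The expected number of wrong users is at most $r/2+1/2\le r$. This error bound does not use the model. □

*Proof (Lemma 4).* Let $I$ be the set of items that are ever changed. Let $\sigma_u$ be the highest score that $u$ gives outside $I$, and let $F_u$ be the set of items outside $I$ that attain it. If $I=[m]$, take $F_u=\emptyset$ and $\sigma_u$ below all scores. In every round, $q_t(u)\setminus I$ is either empty or $F_u$. The *skeleton* of the history consists of $I$, all sets $q_t(u)\cap I$, and bits that say whether $q_t(u)\not\subseteq I$.

We first count skeletons. There are at most $(m+1)^T$ schedules saying which item changes when. Given the schedule, the items of $I$ have at most $2T$ versions in total. The skeleton is determined by comparing, for each $u$, the scores of these versions and the number $\sigma_u$. Treat each $\sigma_u$ as a free variable. The comparisons are then the signs of at most $N(2T+1)^2$ polynomials of degree at most $D$ in at most $(a+1)N+2bT$ variables. By Proposition 3, the number $H$ of skeletons satisfies

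$$\ln H=O((aN+bT)\log(DmNT)).$$

Give each skeleton weight 1. A skeleton *advises* a value for $q_t(u)$ as follows. It takes its own set for $(u,t)$. If its bit is 1, it adds the items outside its $I$ from the latest correction for $u$ that contained such items, if there is one. The learner guesses the advice of largest total weight. On a correction, it halves the weight of every skeleton whose advice for that user was wrong.

At a correction, the right advice has at most half of the weight. So the total weight is multiplied by at most $3/4$. The true skeleton can be wrong about $u$ only while no correction has displayed $F_u$, and a correction that penalizes it does display $F_u$. Its weight therefore stays at least $2^{-N}$. After $M$ corrections we have $2^{-N}\le H(3/4)^M$, which gives the bound. □

*Proof (Theorem 1).* We bound $\Lambda(\varepsilon)$.

Case 1: $N\le\sqrt b/\varepsilon$. Probe every user in every round, at cost at most $T\sqrt b/\varepsilon$.

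Case 2: $\sqrt b/\varepsilon<N\le2/\varepsilon^2$. Here $r=(24\varepsilon N)^2\ge1$, and the ceiling in Lemma 3 is $O(\log(1/\varepsilon)/(\varepsilon^2N))$. By Lemma 4, the cost is

$$O\Big(\Big(\frac a{\varepsilon^2}+\frac{bT}{\varepsilon^2N}\Big)\log\frac1\varepsilon\,\log\frac{DmT}\varepsilon\Big),$$

and $bT/(\varepsilon^2N)\le T\sqrt b/\varepsilon$.

Now apply Lemma 1 with $\varepsilon/4$, and then Lemma 2. □

*Proof (Proposition 2).* For each user, run Proposition 6 for the halfspace $\{z:\langle w_u,z\rangle\ge0\}$ on the integer points of $[-2^{B+1},2^{B+1}]^d$. Guess that $i$ is a favorite exactly when the proposed halfspace contains $x_i-x_j$ for all $j$.

Every correction yields a counterexample. If a true favorite $i$ was omitted, some $x_i-x_j$ was wrongly excluded. If $i$ was wrongly included, then $x_i-x_j$ was wrongly included for any true favorite $j$. So the mistake bound is $N\cdot\mathrm{poly}(d,B)$. Repeat the proof of Theorem 1, splitting the cases at $N=1/\varepsilon$. All steps take polynomial time. □

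*Proof (Lemma 5).* Let $k=\lfloor K/1000\rfloor$. Stop or pad the algorithm so that it makes exactly $k$ distinct queries. By symmetry, the answers are distributed as draws without replacement. Suppose the first $j<k$ answers contain $H$ ones. Under the two sizes, the next answer is one with probability

$$\alpha=\frac{g^2-g-H}{K-j}\qquad\text{or}\qquad\beta=\frac{g^2-H}{K-j}\le\frac23.$$

The Kullback–Leibler divergence of this step is at most

$$\frac{(\beta-\alpha)^2}{\beta(1-\beta)}\le\frac4K\cdot\frac{g^2}{g^2-H}.$$

Under the smaller size, $g^2-H\ge g$, and the hypergeometric variable $H$ has mean and variance at most $g^2/4$. Hence $\mathbf{Pr}[H>g^2/2]\le4/g^2$, and $\mathbf E[g^2/(g^2-H)]\le2+4/g\le6$.

By the chain rule, the total divergence is at most $24k/K\le0.024$. By Pinsker's inequality, the total variation distance is below $0.11$. The stopped algorithm thus succeeds with probability at most $0.555$. So the original algorithm makes at least $k+1\ge K/1000$ queries with probability at least $0.1$. □

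*Proof (Theorem 2).* All items except item 1 have the zero vector. Write $x_t$ for the vector of item 1 in round $t$. Its scores will be nonzero, so $u$ favors it exactly when $\langle w_u,x_t\rangle>0$.

**Population.** Take an integer $g$ with $1\le g\le p/(8\varepsilon)$. Put $K=\lfloor g/(8\varepsilon)\rfloor$ and $c=\lfloor2\varepsilon n/g\rfloor$. The assumptions give

$$K\ge2g^2,\qquad K\ge\frac g{16\varepsilon},\qquad 2Kc\le\frac n2,\qquad gc\ge\varepsilon n+1,\qquad g^2c\le\frac{pn}4.$$

Form $2K$ groups of $c$ users. A further $\lceil pn\rceil-g^2c\le n/2$ *loyal* users always favor item 1. The remaining users never do. In round $t$, the groups that favor item 1 form a set $A_t$. If $|A_t|=g^2$, its support is $\lceil pn\rceil$. If $|A_t|=g^2-g$, its support is below $(p-\varepsilon)n$.

In a *hard round*, $A_t$ is drawn as in Lemma 5 from a set $\Gamma_t$ of $K$ groups. We ensure that $\Gamma_t$ and $x_1,\dots,x_t$ are determined by $A_1,\dots,A_{t-1}$. Conditioned on these earlier sets, the algorithm solves the problem of Lemma 5 in round $t$. Each hard round therefore costs $\Omega(g/\varepsilon)$ probes in expectation.

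We realize the sets by polynomials, a device from [1]. Let $h=\lfloor(d-3)/2\rfloor\ge d/6$, and pad all vectors with zeros to dimension $d$. For a finite set $X$ of integers, let

$$\varphi_X(z)=\tfrac12-\prod_{j\in X}(z-j)^2.$$

It equals $1/2$ on $X$ and is at most $-1/2$ at all other integers.

**Instance 1.** Let $g=\min\{\lfloor\sqrt h\rfloor,\lfloor p/(8\varepsilon)\rfloor\}$. All rounds are hard, with $\Gamma_t=[K]$. Define $v_u\in\mathbb R^{2h+2}$ to be $(1,j,\dots,j^{2h},0)$ in group $j$, $(0,\dots,0,1)$ for loyal users, and $(0,\dots,0,-1)$ for the rest. Let $y_t$ list the $2h+1$ coefficients of $\varphi_{A_t}$, followed by 1. Then $\langle v_u,y_t\rangle$ has the required sign and absolute value at least $1/2$.

Publishing $y_t$ would reveal $A_t$, so we use one more coordinate. For $\kappa>0$, set

$$w_u=\Big(v_u,\ \sum_{t'=1}^T\kappa^{t'}\langle v_u,y_{t'}\rangle\Big),\qquad x_t=\Big(-\sum_{t'<t}\kappa^{t'}y_{t'},\ 1\Big).$$

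The vector $x_t$ depends only on earlier sets, and $\langle w_u,x_t\rangle=\sum_{t'\ge t}\kappa^{t'}\langle v_u,y_{t'}\rangle$. There are finitely many possible sequences of sets. So one sufficiently small $\kappa$ makes the first term determine the sign in all of them. The cost is

$$\Omega(Tg/\varepsilon)=\Omega(\min\{Tp/\varepsilon^2,\ T\sqrt d/\varepsilon\}).$$

**Instance 2.** Let $g=\lfloor p/(8\varepsilon)\rfloor$. The first $T'=\min\{T,\lfloor Kh/g^2\rfloor\}$ rounds are hard, and $A_t=\emptyset$ afterwards. Note that $Kh/g^2\ge h/(2p)\ge1$. Let $\Gamma_t$ be the first $K$ groups that belong to fewer than $h$ earlier sets. These exist, because the earlier sets have total size at most $Kh$. No group then belongs to more than $h$ sets.

Put $x_t=(1,t,\dots,t^{2h})$. For a user in group $j$, let $w_u$ be the coefficient vector of $\varphi_{\{t:j\in A_t\}}$. Use the constant polynomial $1$ for loyal users and $-1$ for the rest. The cost is

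$$\Omega(T'p/\varepsilon^2)=\Omega(\min\{Tp/\varepsilon^2,\ d/\varepsilon^2\}).$$

The minimum in the theorem is at most the sum of the two minima obtained, so one of the instances proves it. □

*Proof (Proposition 1).* In each of the first $\min\{T,\lfloor N/(8r)\rfloor\}$ rounds, call *candidates* the first $N/2$ users who have not yet favored item 1. Choose its supporters as a uniform set of $4r$ candidates. Later rounds have no supporters. The vectors of Instance 2 with $h=1$ realize this history in dimension 3.

Fix one of these first rounds and condition on the earlier ones. Consider the first $N/4$ distinct candidates probed, revealing extra ones for free if the predictor stops sooner. Let $U$ count the supporters among the other $N/4$ candidates. Then $\mathbf EU=2r$ and $U\le4r\le N/8$.

Given the revealed answers, each unseen candidate is a supporter with probability $4U/N\le1/2$. So any guess based on these answers makes at least $U$ errors in expectation. If the predictor probes more than $N/4$ candidates with probability $\eta$, it follows that $r\ge2r-4r\eta$. Hence $\eta\ge1/4$, and the round costs at least $N/16$. □

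*Proof (Lemma 6).* Assume $\tau_k(\Sigma)>0$, since otherwise the event is empty. Let $\theta$ be the $(k+1)$st largest eigenvalue. Obtain $\Sigma'$ by lowering all larger eigenvalues to $\theta$, and let $\tau=\operatorname{tr}\Sigma'=k\theta+\tau_k(\Sigma)$. Then $\Sigma'\preceq\Sigma$, $\|\Sigma'\|=\theta$ and $\|\Sigma'\|_F^2\le\theta\tau$.

Let $s'$ be an independent copy of $s$, and put $\xi=s-s'$. Then $\mathbf E\,\xi^\top\Sigma'\xi=\tau/2$, and Proposition 4 gives

$$\mathbf{Pr}[\xi^\top\Sigma'\xi<\tau/4]\le2e^{-c_0\tau/(16\theta)}\le2e^{-c_0k/16}.$$

Suppose both $s$ and $s'$ satisfy the event in the lemma. The triangle inequality for the seminorm $\sqrt{z^\top\Sigma'z}$ then gives $\xi^\top\Sigma'\xi<\tau/4$. So the square of the probability in the lemma is at most $2e^{-c_0k/16}$. Take $\gamma=c_0/32$. □

*Proof (Lemma 7).* Fix an $\varepsilon$-tracker of cost $Q$. Let $k=\lceil\gamma^{-1}\ln(8/\varepsilon^4)\rceil$, so that $Ne^{-\gamma k}\le\varepsilon^2/4$. We build a predictor of cost at most $(2k+1)Q$.

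**Step 1: reduction to a prior.** There are finitely many histories on $N$ users. There are also finitely many deterministic guessing strategies that never repeat a probe within a round. Their mixtures of cost at most $(2k+1)Q$ form a compact convex set. Let $\pi$ be any distribution on triples (history, round $t$, item $i$). By the minimax theorem, it suffices to find a member of this set whose expected number of errors on item $i$ in round $t$, under $\pi$, is at most $(24\varepsilon N)^2$. This member may depend on $\pi$.

**Step 2: simulation.** Make $c=\lfloor n/N\rfloor\ge n/(2N)$ copies of each user. Fill the population up to $n$ with spare copies of user 1. The resulting history belongs to the model.

In round $t$, draw a fresh uniform $s_t\in\{0,1\}^N$. Announce as the segment the $c$ copies of each $u$ with $s_t(u)=1$. Run the tracker, answering a probe of a copy by probing its original. Let $A_t\ne\emptyset$ be the set of originals probed. The extra probes in Step 5 are never shown to the tracker.

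**Step 3: the posterior.** Fix a round $t$ of positive probability. Draw the history and the item $i$ from $\pi$ conditioned on $t$. Write $s=s_t$, and let $Y\in\{0,1\}^N$ indicate the users who favor $i$ in round $t$.

Let $G$ consist of all the tracker's random bits, the vectors $s_1,\dots,s_{t-1}$, the notes through round $t$, and the answers that the tracker received before round $t$. For each fixed nonempty $A\subseteq[N]$, define

$$O_A=(q_t(u))_{u\in A},\qquad\mu_A=\mathbf E[Y\mid G,O_A,i],$$

$$\Sigma_A=\mathbf E\big[(Y-\mu_A)(Y-\mu_A)^\top\mid G,O_A\big].$$

We use two facts.

- (a) The vector $s$ is independent of the triple (history, $i$, $G$). So it is independent of the whole family $(\Sigma_A)_A$, and conditioning also on $s$ changes neither $\mu_A$ nor $\Sigma_A$.
- (b) The triple $(G,O_A,s)$ determines whether $A_t=A$, and in that case it determines all outputs of round $t$. Indeed, one can run the tracker until it finishes the round or probes outside $A$.

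The support of $i$ is $c\,s^\top Y$. A conditional mean minimizes the mean squared error, so (a) and (b) give

$$\mathbf E\Big[\mathbf 1_{A_t=A}\big(\tfrac ncZ_t(i)-s^\top Y\big)^2\Big]\ge\mathbf E\big[\mathbf 1_{A_t=A}(s^\top(Y-\mu_A))^2\big]=\mathbf E\big[\mathbf 1_{A_t=A}\,s^\top\Sigma_As\big].$$

Sum over $A$ and use the tracker's guarantee:

$$\mathbf E[s^\top\Sigma_{A_t}s]\le(\varepsilon n/c)^2\le4\varepsilon^2N^2.\tag{1}$$

**Step 4: the posterior is close to low rank.** Call the outcome *bad* if $s^\top\Sigma_As<\tau_{k|A|}(\Sigma_A)/16$ for some nonempty $A$. By (a), Lemma 6 and a union bound,

$$\mathbf{Pr}[\text{bad}]\le\sum_{j\ge1}N^j\cdot2e^{-\gamma kj}\le\varepsilon^2.$$

Every $\Sigma_A$ has trace at most $N$. Together with (1), this gives

$$\mathbf E\big[\tau_{k|A_t|}(\Sigma_{A_t})\big]\le64\varepsilon^2N^2+\varepsilon^2N\le65\varepsilon^2N^2.\tag{2}$$

**Step 5: prediction.** After simulating round $t$, the predictor knows $A=A_t$, $G$ and $O_A$. Hence it knows $\Sigma_A$, and it knows the value of $\mu_A$ for each possible item. Apply Proposition 5 to $\Sigma_A$ with parameter $k|A|$, obtaining $A'$ and $W$. These do not depend on the item.

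Probe the users in $A'$. For each item, use its own $\mu_A$ and its observed entries to form

$$\hat Y=\mu_A+W(Y-\mu_A)_{A'},$$

and round each coordinate to the nearer of 0 and 1. Conditional expectations that are undefined under $\pi$ are set to zero.

By (a), (b), Proposition 5 and (2), $\mathbf E\|Y-\hat Y\|^2\le130\varepsilon^2N^2$. Each wrongly rounded coordinate contributes at least $1/4$ to the squared norm. So the expected number of errors is at most $520\varepsilon^2N^2\le(24\varepsilon N)^2$. Performing this step in every round and averaging over $t$ gives the bound required in Step 1.

Finally, on every history, round $t$ uses at most $(2k+1)|A_t|$ probes. The cost is therefore at most $(2k+1)Q$. □

*Proof (Theorem 3).* The upper bound is Lemma 1. The lower bound is Lemma 7 for $N=2,4,\dots,2^J$. □

*Proof (Theorem 4).* Case 1: the dimension is at most $v$. On any $N$ users, at most $(N+1)^v$ supporter sets can occur, by Sauer's lemma. For $r\ge1$, the predictor keeps a dictionary of supporter sets, initially empty. In each round it probes

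$$\ell=\Big\lceil\frac{2N}r\ln\big(2N(N+1)^v\big)\Big\rceil$$

independent uniform users. For each item it guesses a dictionary set that agrees with the answers. If some item has none, it instead probes all users, outputs the true sets and stores them. This happens at most $(N+1)^v$ times.

For a fixed item, the probability that some dictionary set with more than $r/2$ errors agrees with the answers is at most $(N+1)^ve^{-\ell r/(2N)}\le1/(2N)$. Hence $\mathrm{Pred}(N,r)\le T\ell+N(N+1)^v$.

Use this predictor with $r=(24\varepsilon N)^2$ when $N>\sqrt v/\varepsilon$, and probe everyone otherwise. Then $\limsup_T\Lambda(\varepsilon)/T=O(\sqrt v\,\varepsilon^{-1}\log(1/\varepsilon))$, and Lemma 1 gives the claim.

Case 2: the dimension is infinite. Fresh sampling in each round costs $O(T/\varepsilon^2)$. For the lower bound, $m$ is finite, so the sets belonging to some single item already have infinite VC dimension. Call it item 1.

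Use the population in the proof of Theorem 2 with $p=1/2$, tolerance $4\varepsilon$ and $g=\lfloor1/(64\varepsilon)\rfloor$. Give the groups, the loyal users and the remaining users $2K+2$ shattered types. Every sequence of sets $A_t$ is then allowed, so all rounds can be hard. By Chebyshev's inequality, an $\varepsilon$-tracker distinguishes the two sizes of $A_t$ with probability at least $3/4$. By Lemma 5, each round costs $\Omega(1/\varepsilon^2)$ probes. □
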